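\documentclass[aps,floatfix,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Limits of Hub Avoidance Routing in Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hub avoidance (HA) sends packets along shortest paths that bypass the $x$ nodes of highest degree, and uses ordinary shortest paths when no bypass exists. We determine, up to factors $N^{o(1)}$, how far it can lower the maximal node betweenness $B$ in the configuration model with $N$ nodes, degree exponent $2<\lambda<3$, minimal degree $m\ge2$ and degree cutoff $K=N^\kappa$, $0<\kappa\le1/2$. Let $\theta=\min\{1,m(\lambda-2)/(\lambda-1)\}$. We prove that with high probability $B\ge N^{1-o(1)}K^{(\lambda-1)/(1+\theta)}$, whichever set of nodes is avoided and however ties between paths are broken. HA with random tie-breaking attains this bound for an explicit $x=o(N)$, whereas avoiding a fixed fraction of the nodes does not improve on the exponent of shortest path routing. We also find the optimal exponent when the hubs are restored, in order of degree, in any fixed number of stages. Each additional stage gains a power of $N$.
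\end{abstract}

\maketitle

A packet switched network jams as soon as one router receives packets faster than it can forward them. Its capacity is therefore set by its busiest node, however idle the others may be. In a scale-free network the busiest nodes are the hubs, which attract the shortest paths. The obvious remedy is familiar from road traffic: close the center of town to everyone who can drive around it. This remedy has two costs. The diverted traffic gathers at the largest junctions that remain open, and those who have no way around must still be let through the center. Enlarging the closed zone lowers the first cost and raises the second.

Sreenivasan, Cohen, L\'opez, Toroczkai and Stanley \cite{SCLTS} introduced such a scheme as the {\em hub avoidance} (HA) protocol. In their model the congestion threshold is proportional to $N/B$, where $N$ is the number of nodes and $B$ is the largest number of routes through one node. They showed that vertex separators impose a bound $B\ge B_T$ on every protocol, and estimated $B_T\le B_e=O(N^{3/2})$ for uncorrelated networks with degree exponent $2<\lambda<3$. For $\lambda=2.5$ their simulations gave $B\sim N^{1.80}$ under shortest path (SP) routing, and $B\sim N^{1.48}$ when $x=0.01N$ hubs were avoided. They concluded that HA surpasses $B_e$, and left its theory and the best choice of $x$ open.

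Other heuristics have been compared with HA numerically \cite{Yan,Danila,Ramasco}. For $N\le1600$, Danila {\it et al.} \cite{Danila} measured an exponent of $1.54$ for HA and $1.19$ for routes with optimized link weights. The betweenness of SP routing has been studied by simulation and scaling arguments \cite{Goh,Barth}, and there are analytical results on the congestion of edges \cite{GMS,Akella}. We know of no published derivation of the exponent of HA. Two questions therefore remain: (1) How many hubs should be avoided, and what capacity results? (2) Would a more ingenious choice of the avoided nodes do better?

In this Letter we answer both questions, at the level of exponents, for the configuration model with $2<\lambda<3$, minimal degree at least two and a polynomial degree cutoff of at most $\sqrt N$. With $x$ properly tuned HA does surpass $B_e$, but with $x=0.01N$ it does not. No other choice of avoided nodes has a better exponent than tuned HA, even a choice made with full knowledge of the network. Restoring the hubs in several stages, however, does give a better one.

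{\em The Avoidance Problem.}
Fix $2<\lambda<3$, an integer $m\ge2$ and $0<\kappa\le1/2$. Put $K=\lfloor N^\kappa\rfloor$ and
\begin{equation}
\tau=\lambda-2,\qquad \theta=\min\Big\{1,\frac{m\tau}{1+\tau}\Big\}.
\end{equation}
The nodes $v\in V$ have prescribed degrees $m\le d_v\le K$ with an even sum $\ell$. We assume that for all real $d\in[m,K]$,
\begin{equation}
cNd^{-1-\tau}\le\#\{v:d/2<d_v\le d\}\le CNd^{-1-\tau}. \label{deg}
\end{equation}
Here $c$ and $C$ denote positive constants that may change from line to line. Degrees sampled from $P(d)\propto d^{-\lambda}$ on $[m,K]$ satisfy (\ref{deg}) with high probability (w.h.p.), that is, with probability tending to one. The network $G$ is the configuration model \cite{MR}: node $v$ has $d_v$ half-edges, and all half-edges are paired uniformly at random. Loops and multiple edges are kept.

A static routing protocol (SRP) assigns a path to every connected pair of nodes. Its maximal betweenness $B$ is the largest number of these paths that contain one node. We count endpoints, which changes $B$ by less than $N$.

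A {\em $J$-stage avoidance protocol} is given by node sets $X_1\supseteq\dots\supseteq X_J=\emptyset$. Each pair is routed along a shortest path of $G_i=G-X_i$, where $i$ is the first stage at which the pair is connected. SP routing is the case $J=1$. HA is the case $J=2$ with $X_1$ the set of the $x$ nodes of highest degree. By {\em random tie-breaking} we mean that each pair independently takes a uniformly random shortest path of its $G_i$, paths being sequences of edges.

Our first result gives the scaling of $B$ when nodes are avoided in order of degree.

\medskip\noindent
{\bf Result 1.} {\it Fix $J$, and prescribe integers $N>x_1\ge\dots\ge x_J=0$. Let $X_i$ consist of the $x_i$ nodes of highest degree, equal degrees being ordered by label. Put $f_0=1$ and $f_i=\max\{x_i/N,K^{1-\lambda}\}$ for $i\ge1$, and let
\begin{equation}
T=\max_{1\le i\le J}T_i,\qquad T_i=Nf_{i-1}^{\,\theta}/f_i. \label{T}
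\end{equation}
Then w.h.p. $B\ge N^{-o(1)}T$ for every tie-breaking. If $x_1\le N^{1-\eta}$ for a fixed $\eta>0$, random tie-breaking gives $B\le N^{o(1)}T$ w.h.p.}
\medskip

For HA with $NK^{1-\lambda}\le x\le N^{1-\eta}$ and random tie-breaking this reads
\begin{equation}
B^{HA}=N^{1+o(1)}\max\Big\{\frac Nx,\;K^{\lambda-1}\Big(\frac xN\Big)^{\theta}\Big\}. \label{HA}
\end{equation}
The two terms are the two costs described above, and they balance at
\begin{equation}
x^*=NK^{-(\lambda-1)/(1+\theta)}. \label{xstar}
\end{equation}
Our second result says that no other set improves on this choice. It covers sets selected by betweenness, by local search, or by exhaustive optimization.

\medskip\noindent
{\bf Result 2.} {\it W.h.p., for all sets $X_1\subseteq V$ and all tie-breakings simultaneously, the two-stage avoidance protocol has}
\begin{equation}
B\ge N^{1-o(1)}K^{(\lambda-1)/(1+\theta)}. \label{any}
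\end{equation}

The proofs rest on a known picture of distances in scale-free networks. A growing neighborhood climbs to nodes of ever larger degree \cite{CH,RN}, expands by a fixed power of $N$ per step once it reaches the cutoff \cite{HK}, and finally descends through the degrees \cite{BHK}. We derive the form of this picture that we need, which must hold from every starting node. We then count the nodes that an avoided set strands, show that shortest paths cannot evade the largest remaining degrees, and bound the load that they place on each node.

{\em Growth of Neighborhoods.}
Degrees always refer to $G$, and the {\em volume} of a set is $\vol(A)=\sum_{v\in A}d_v$. Summing (\ref{deg}) over dyadic ranges gives $\ell\le CN$ and, for all $d>0$,
\begin{gather}
\#\{d_v\ge d\}\le CNd^{-1-\tau},\quad \vol\{d_v\ge d\}\le CNd^{-\tau},\nonumber\\
\textstyle\sum_{d_v\le d}d_v^2\le CNd^{1-\tau}. \label{sums}
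\end{gather}
Splitting a set $A$ at degree $(N/|A|)^{1/(1+\tau)}$ then gives
\begin{equation}
\vol(A)\le CN(|A|/N)^{\tau/(1+\tau)}. \label{volcard}
\end{equation}
We write $a\lesssim b$ for $a\le N^{o(1)}b$, uniformly in the nodes and sets concerned. We use three auxiliary scales,
\[
L=\lceil\ln^2N\rceil,\quad \Lambda=L^{1/\tau},\quad M=\lceil e^{(\ln N)^{1/3}}\rceil .
\]
Note that $M$ exceeds every fixed power of $L$, while $M^{\log_2M}=N^{o(1)}$. Events of probability $O(e^{-cL})$ are called {\em negligible}. We exclude polynomially many of them without further comment.

A {\em truncation at level $k$} is the subgraph $G'$ induced by a nonrandom set $V'$ with $\{d_v<k\}\subseteq V'\subseteq\{d_v\le k\}$, where $k\le K$ and $k$ is at least a fixed positive power of $N$. In particular $G$ is a truncation at level $K$. We fix a truncation and put $\nu=k^{1-\tau}$. The estimates that follow hold w.h.p. for all of its nodes at once. We often use $k^2\le N$.

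Let $\Gamma_i(u)$ be the ball of radius $i$ about $u$ in $G'$. Let $y_i=y_i(u)$ be its volume, with $y_{-1}=0$. We expose the pairing in {\em steps}. A step selects an unpaired half-edge, by a rule that may depend on the past, and pairs it with a uniformly random other one, whose owner is {\em hit}. The {\em search} from $u$ pairs the half-edges of $\Gamma_0(u)$, then those of $\Gamma_1(u)$, and so on. It finds $\Gamma_{i+1}(u)$ after a total of between $y_i/2$ and $y_i$ steps.

First we bound growth from above. Fix an exposure rule, and take any block of at most $n$ consecutive steps among the first $\ell/4$. For every $d>0$,
\begin{equation}
\vol\{\text{nodes hit with }d_v\le d\}\le L(nd^{1-\tau}+d). \label{up}
\end{equation}
It suffices to check integers $d\le K$. Each step contributes an amount $\zeta\in[0,d]$ of conditional mean at most $Cd^{1-\tau}$, by (\ref{sums}). Hence $e^{\zeta/d}$ has conditional mean at most $\exp(Cd^{-\tau})$, and Markov's inequality bounds the probability of failure by $e^{-L}$.

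Next we bound growth from below. If $y_i\ge M$, then
\begin{equation}
y_{i+1}\ge\Lambda^{-1}\min\{y_i^{1/\tau},\,\nu y_i,\,Nk^{-\tau}\}. \label{climb}
\end{equation}
To see this, fix a possible value of $y_i$, and set $n=\lfloor\min\{y_i/2,N/k\}\rfloor$ and $d=\min\{k/2,(n/L)^{1/\tau}\}$. The nodes with degree in $(d/2,d]$ belong to $V'$, and there are at least $cNd^{-1-\tau}\ge cnd^{-\tau}$ of them. Until half of them have been found, each step finds a new one with probability at least $cd^{-\tau}$. Since $nd^{-\tau}\ge L$, Chernoff's bound shows that a search lasting $n$ steps finds $cnd^{-\tau}$ of them, outside a negligible event. Their volume is at least $cnd^{1-\tau}$, which gives (\ref{climb}).

For larger balls we use
\begin{equation}
y_{i+1}\ge L^{-1}N(y_i/N)^\tau\quad\text{if } y_i\ge NL^2/k. \label{descend}
\end{equation}
Here we take $d=LN/y_i\le k/L$. It is a negligible event that a given node with degree in $(d,2d]$ stays unfound for $y_i/2$ steps, and these nodes have volume at least $cNd^{-\tau}$.

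Finally we show that large balls meet. Put $Y=Nk^{-\tau}/\sqrt M$. Call $\Gamma_i(u)$ {\em fresh} if $y_i\ge4M$ and $y_{i-1}\le Y$. By (\ref{climb}), a fresh ball has $y_i\ge4y_{i-1}$. We claim that for two disjoint fresh balls with volumes $y$ and $y'$,
\begin{equation}
yy'\ge NL\ \Longrightarrow\ \text{at least } cyy'/N\text{ edges join them}. \label{meet}
\end{equation}
Fix the two centers and radii, and expose both balls. If they are disjoint, neither search has paired a half-edge of the other ball. If each has at least four times the volume of its predecessor, they retain $p\ge y/2$ and $p'\ge y'/2$ unpaired half-edges. Say $p\le p'$. We can make $\lceil p/2\rceil$ steps from the first ball, each of which hits the second with probability at least $p'/(2\ell)$. Chernoff's bound gives (\ref{meet}).

Call a cluster of $G'$ {\em small} if its volume is less than $M$. In any other cluster the balls grow beyond volume $Y$ by (\ref{climb}), and the first ball to do so is fresh. Since $Y^2\ge NL$, Eq.~(\ref{meet}) shows that there is just one such cluster, the {\em giant}.

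{\em Stranded Nodes.}
For $z\notin V'$, let $\omega(z)$ be one plus the number of nodes in the small clusters adjacent to $z$. We claim that
\begin{equation}
\omega(z)\lesssim1+d_zk^{-(m-1)\tau}. \label{omega}
\end{equation}
Fix $q$ half-edges of $z$, and consider the event that they lead into $q$ distinct small clusters. Expose these clusters in turn, stopping as soon as the event is ruled out. This takes at most $qM=o(N)$ steps. A cluster that is a tree on $n$ nodes has at least $mn-2(n-1)\ge m$ edges to $V\setminus V'$. So, after the step that enters a cluster, either some step closes a cycle or at least $m-1$ steps hit $V\setminus V'$. Given the past, this has probability at most
\[
p=(CMk^{-\tau})^{m-1}+CM^2/N .
\]
Thus $z$ adjoins $q$ small clusters with probability at most $\binom{d_z}{q}p^q\le(ed_zp/q)^q$. This is negligible for $q=\lceil L+e^2d_zp\rceil$, which proves (\ref{omega}).

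A small cluster with no edge to $V\setminus V'$ contains a cycle, since $m\ge2$. Each node lies in such a cluster with probability at most $CM^2/N$, so w.h.p. at most $M^3$ nodes do. Summing (\ref{omega}) over $z$, we find that the number of nodes of $V$ outside the giant of $G'$ is
\begin{equation}
\lesssim Nk^{-1-\tau}+Nk^{-m\tau}\le2Nk^{-(1+\tau)\theta}. \label{outside}
\end{equation}
This is the origin of $\theta$. The two terms count the hubs themselves and the nodes that depend entirely on hubs.

We also need a converse for arbitrary sets. Let $I(X)$ consist of $X$ and of the nodes all of whose neighbors lie in $X$. W.h.p., for every $X\subseteq V$,
\begin{equation}
|I(X)|\ge L^{-1}N\xi^m,\qquad \xi=\vol(X)/N. \label{isol}
\end{equation}
We may assume that $1\le|X|<N\xi^m/L$, so that $|X|=o(N)$. Perform $\lfloor c_1N\rfloor$ rounds, where $c_1$ is a small constant. Each round pairs the half-edges of a so far untouched node of degree $m$ outside $X$. Such nodes remain available by (\ref{deg}). Each step hits $X$ with probability at most $\xi$. Hence half of the half-edges of $X$ stay unpaired throughout, except with probability $e^{-c\xi N}$. While they do, a round produces a node of $I(X)$ with probability at least $c\xi^m$. So (\ref{isol}) fails for $X$ with probability at most $2e^{-c\xi^mN}\le2e^{-cL|X|}$. There are at most $N^s$ sets of size $s$, so the sum of these probabilities tends to zero.

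{\em The Funnel.}
We now show that shortest paths are forced through nodes near the cutoff. Fix $\epsilon>0$ and $0<\delta\le1/2$, and put $h=kN^{-\delta}$. W.h.p. the following holds.

\medskip\noindent
(F) {\it For every $u$ in the giant of $G'$, there are at least $N^{1-\epsilon}$ nodes $w$ in the giant such that every shortest path of $G'$ from $u$ to $w$ contains a node of degree greater than $h$.}
\medskip

Let $t$ be the first radius with $y_t\ge NL^2/k$, and write $y_t=sN$. Applying (\ref{up}) with $d=k$ gives
\begin{equation}
N^{-1/2}\le s\lesssim k^{-\tau}. \label{s}
\end{equation}
We also have $y_{t-1}\lesssim y_t/\nu$. This follows from (\ref{climb}) if $y_{t-1}\ge k^\tau$, and from $y_t\ge k$ otherwise. Let $A_0$ be the set of nodes of $\Gamma_t(u)$ with degree at most $h$. By (\ref{up}),
\[
\vol(A_0)\lesssim y_{t-1}h^{1-\tau}+h\lesssim y_tN^{-\delta(1-\tau)} .
\]
Hence $\vol(A_0)\le N\xi_0$, where $\xi_0=sN^{-\delta(1-\tau)/2}$. Note that $\xi_0^{1+\tau}\ge1/N$, by (\ref{s}) and $\delta\le1/2$.

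Form $A_{r+1}$ by adding to $A_r$ its neighbors in $V'\setminus\Gamma_t(u)$, and put $\xi_{r+1}=\xi_r^\tau$. We show by induction that $\vol(A_r)\lesssim N\xi_r$ for each fixed $r$. After finding $\Gamma_t(u)$, continue the exposure with the unpaired half-edges of $A_0$, then those of $A_1$, and so on. All of $A_{r+1}\setminus A_0$ is hit within $\vol(A_r)=o(N)$ further steps. Apply (\ref{up}) with $d=1/\xi_r$, and bound the nodes of higher degree by (\ref{sums}). This gives
\[
\vol(A_{r+1})\lesssim N\xi_0+N\xi_r^\tau+1/\xi_r\lesssim N\xi_{r+1},
\]
as required.

On the other hand, (\ref{descend}) gives $y_{t+r}\gtrsim Ns^{\tau^r}$. For fixed $r\ge1$ this exceeds both $\vol(A_r)$ and $y_t$ by a power of $N$. The set
\[
W=\Gamma_{t+r}(u)\setminus\big(\Gamma_t(u)\cup A_r\big)
\]
therefore has volume $\gtrsim N^{1-\tau^r}$. By (\ref{volcard}), $|W|\ge N^{1-\epsilon}$ if $r$ is a large enough constant. Take a shortest path from $u$ to $w\in W$. If its node at distance $t$ from $u$ had degree at most $h$, that node would lie in $A_0$, and $w$ would lie in $A_r$. This proves (F).

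{\em The Load of Shortest Paths.}
Let $\sigma_{uw}$ be the number of shortest paths of $G'$ from $u$ to $w$, and let $\sigma_{uw}(v)$ be the number that contain $v$. For $v\in V'$ and integers $1\le D\le k$ we shall prove that
\begin{equation}
\sum_{u:\,d_u\ge D}\ \sum_w\frac{\sigma_{uw}(v)}{\sigma_{uw}}
\lesssim N+\frac{Nk^\tau(d_v+k^\tau)}{D^{1+\tau}}, \label{load}
\end{equation}
where the sum is over ordered pairs connected in $G'$. The dependence on $D$ is needed for Result 1, and the dependence on $d_v$ for Result 2.

We measure how far $v$ is from $u\ne v$ by the volume that $u$ sees just before reaching it,
\[
a(u,v)=y_{\dist(u,v)-1}(u).
\]
Let $F(a,D)$ count the shortest paths that end at $v$ and start at some $u\ne v$ with $d_u\ge D$ and $a(u,v)\le a$. The main step is to show that for $M<a\le Y$,
\begin{equation}
F(a,D)\lesssim1+(d_v+k^\tau)\,aD^{-1-\tau}. \label{F}
\end{equation}

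It suffices to treat integers $a$. Put $a_1=a$, $b_0=d_v$ and, for $s\ge1$,
\[
b_s=\min\{a_s,k\},\qquad a_{s+1}=\max\{M,\Lambda a_sb_s^{\tau-1}\}.
\]
Let $r$ be the first index with $a_r=M$. While $a_s>k$, each iteration reduces $a_s$ by a power of $N$. After that, $a_{s+1}\le\max\{M,a_s^{(1+\tau)/2}\}$. Hence $r=O(\ln\ln N)$. We also have
\begin{equation}
b_s^{1-\tau}a_{s+1}\le Ma_s\qquad(1\le s<r). \label{tele}
\end{equation}
Write a path counted by $F$ backwards, as $v=z_0,z_1,\dots,z_t=u$. Inverting (\ref{climb}) shows inductively that $y_{t-s}(u)\le a_s$ for $1\le s\le\min\{t,r\}$. In particular $d_{z_s}\le b_s$ for these $s$.

For $1\le t\le r$, let $Z_t(D)$ count all paths $v=z_0,\dots,z_t$ of $G$ with $d_{z_s}\le b_s$ for each $s$ and with $d_{z_t}\ge D$. It vanishes unless $D\le a_t$, which we assume. We bound its high moments, following the method used for subgraph counts in \cite{JOR}. For $0\le s<t$ put
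\[
\mu_s=D^{-\tau}\prod_{s<i<t}b_i^{1-\tau}\le M^ra_{s+1}D^{-1-\tau},
\]
where the inequality comes from (\ref{tele}).

Condition on the presence of any given set of at most $Lr$ edges, called old. A path with $n$ other, new, edges is then present with probability at most $(C/N)^n$. There are at most $(3Lr)^r$ ways to specify which old edges a path uses, where, and in which direction. If all its edges are old, the contribution to the conditional mean is at most one. Otherwise let the first new edge leave $z_s$, by one of at most $b_s$ half-edges. Charge the factor $C/N$ of each new edge to the node that it enters, and sum over the remaining choices using (\ref{sums}):
\begin{itemize}
\item A node $z_i$ between two new edges gives a factor of at most $Cb_i^{1-\tau}$.
\item A run of old edges between two new edges gives at most $Ck^2/N\le C$.
\item A last node entered by a new edge gives at most $CD^{-\tau}$.
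\item A final run of old edges gives at most $Ck/N\le CD^{-\tau}$.
\end{itemize}
The conditional mean of $Z_t(D)$ is thus at most
\[
Q=(CLr)^r\Big(1+\max_{0\le s<t}b_s\mu_s\Big).
\]
Expanding $Z_t(D)^L$ as a sum over $L$-tuples of paths, and conditioning on the paths one at a time, shows that its mean is at most $Q^L$. So the event $Z_t(D)>eQ$ is negligible. Now $b_0a_1=d_va$, and (\ref{tele}) gives $b_sa_{s+1}\le Mk^\tau a$ for $s\ge1$. Since $(CLrM)^r=N^{o(1)}$, the quantity $Z_t(D)$ obeys the bound in (\ref{F}).

It remains to count the paths with $t>r$. These have $d_u\le M$, so they occur only if $D\le M$, and then $D$ may be replaced by $1$. Their first $r$ edges are counted by $Z_r(1)$. It is therefore enough to show that each node $z$ is the end of only $N^{o(1)}$ shortest paths from sources $u$ with $y_n(u)\le M$, where $n=\dist(u,z)$.

Fix $n$, which is at most $M$. On such a path, mark $u$ and the nodes at distances $1,2,4,\dots$ from $z$. The first mark has at most $d_z\le M$ possible positions. If a mark is at distance $j$ from $z$, the ball of radius $j$ about it contains the next mark. This ball lies inside $\Gamma_n(u)$, so it has at most $M$ nodes. Summing over $n$, there are at most $M^{3+\log_2M}=N^{o(1)}$ possible sources. Furthermore, a search closes two cycles while its discovered volume is at most $M$ with probability $O(M^4/N^2)$. W.h.p. this happens for no source, and then each of our sources has at most two shortest paths to $z$. This proves (\ref{F}).

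We now deduce (\ref{load}). Pairs with $v$ as an endpoint contribute at most $2N$. For the other contributing pairs, put $a=a(u,v)$ and $a'=a(w,v)$. Those with $a\le Mk^\tau$ contribute at most $NF(Mk^\tau,D)$. Those with $a'\le Mk^\tau$ contribute at most $CND^{-1-\tau}F(Mk^\tau,1)$. By (\ref{F}), both amounts obey (\ref{load}).

Suppose then that $a,a'>Mk^\tau$. We claim that such a pair has many shortest paths to choose from:
\begin{equation}
a,a'\le Y,\qquad \sigma_{uw}\gtrsim\nu aa'/N. \label{many}
\end{equation}
Let $i=\dist(u,v)$ and $i'=\dist(w,v)$, so that $\dist(u,w)=i+i'$. The balls $\Gamma_{i-1}(u)$ and $\Gamma_{i'-1}(w)$ are disjoint, and no edge joins them. If $a'>Y$, then the first ball about $u$ of volume above $Mk^\tau$ and the first ball about $w$ of volume above $Y$ contradict (\ref{meet}). Thus $a'\le Y$, and likewise $a\le Y$. Both $\Gamma_{i-1}(u)$ and $\Gamma_{i'-1}(w)$ are then fresh, and (\ref{meet}) forces $aa'<NL$.

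The claim is symmetric, so assume $a\le a'$. Then $k^\tau<a\le\sqrt L\,N/k$, and (\ref{climb}) gives $y_i(u)\gtrsim\nu a$. The balls $\Gamma_i(u)$ and $\Gamma_{i'-1}(w)$ are fresh and disjoint, and distinct edges between them give distinct shortest paths. If $y_i(u)a'\ge NL$, Eq.~(\ref{meet}) proves (\ref{many}). Otherwise $\sigma_{uw}\ge1$ suffices.

Group these pairs by the dyadic ranges of $a$ and $a'$. There are $O(L)$ groups. We have $\sigma_{uw}(v)=\sigma_{uv}\sigma_{wv}$, and $F(a',1)\lesssim ka'$ by (\ref{F}). So the group with upper limits $a,a'\le Y$ contributes
\[
\lesssim F(a,D)\,F(a',1)\,\frac{N}{\nu aa'}\lesssim\frac{Nk^\tau}{a}F(a,D).
\]
By (\ref{F}) and $a>k^\tau$ this obeys (\ref{load}), which is now proved.

{\em The Scaling of Hub Avoidance.}
We can now prove Result 1. Let $k_i$ be the largest $d_v$ with $v\notin X_i$. Then $x_i\le\#\{d_v\ge k_i\}$, and either $2k_i>K$ or $X_i$ contains all nodes with degree in $(k_i,2k_i]$. Hence, by (\ref{deg}),
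\begin{equation}
cf_i\le k_i^{-1-\tau}\le Cf_i. \label{fk}
\end{equation}

For the lower bound, fix a small $\epsilon>0$ and put $T_0=N$. The giant of $G$ has $N-o(N)$ nodes, so $B\gtrsim T_0$. A stage with $f_i\ge N^{-\epsilon}f_{i-1}$ satisfies $T_i\le N^\epsilon T_{i-1}$.

Consider instead a stage with $f_i<N^{-\epsilon}f_{i-1}$. By (\ref{fk}), $G_i$ is a truncation at level $k_i$. Let $U=V$ if $i=1$, and $U=I(X_{i-1})$ otherwise. No pair with an endpoint in $U$ is routed before stage $i$. For $i>1$ we have $x_{i-1}=Nf_{i-1}$ and
\[
\vol(X_{i-1})\ge x_{i-1}k_{i-1}\ge cNf_{i-1}^{\tau/(1+\tau)} .
\]
Together with $|U|\ge x_{i-1}$, Eq.~(\ref{isol}) gives $|U|\gtrsim Nf_{i-1}^\theta$, which also holds for $i=1$. By (\ref{outside}) only $\lesssim Nf_i^\theta$ nodes lie outside the giant of $G_i$, so most of $U$ lies inside it.

Apply (F) to $G_i$ with $\delta=\epsilon$. Whatever the tie-breaking, $\gtrsim N^{2-\epsilon}f_{i-1}^\theta$ routes contain a node of degree above $k_iN^{-\epsilon}$. There are at most $CN^{1+2\epsilon}f_i$ such nodes, so $B\gtrsim N^{-3\epsilon}T_i$. Combining the two kinds of stage gives $B\gtrsim N^{-(J+3)\epsilon}T$. Since $\epsilon$ was arbitrary, the lower bound follows.

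For the upper bound, the assumption on $x_1$ makes every $G_i$ a truncation. We first bound the mean load of a node $v$ over the random tie-breaking. By (\ref{load}) with $D=1$, stage $1$ contributes $\lesssim Nk_1^{1+\tau}\le CT_1$.

A pair routed at a stage $i>1$ has an endpoint $u$ outside the giant of $G_{i-1}$. Let $w$ be the other endpoint, and let $z$ be the first node of $X_{i-1}$ on the route from $u$. The part of the route before $z$, if any, lies in the small cluster of $u$. Such parts contribute at most $MN$ to the load of $v$. Given the route up to $z$, the remainder is a uniformly random shortest path of $G_i$ from $z$ to $w$. At most $\omega(z)$ nodes $u$ can lead to a given $z$, where $\omega$ refers to $G_{i-1}$. So the remainders contribute at most
\[
\sum_{z\in X_{i-1}\setminus X_i}\omega(z)\sum_w\frac{\sigma_{zw}(v)}{\sigma_{zw}},
\]
where $\sigma$ refers to $G_i$. Group the nodes $z$ by $D\le d_z<2D$, with $k_{i-1}\le D\le k_i$. By (\ref{omega}) and (\ref{load}), each of the $O(\ln N)$ groups contributes
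\begin{align*}
&\lesssim\big(1+Dk_{i-1}^{-(m-1)\tau}\big)N(k_i/D)^{1+\tau}\\
&\le Nk_i^{1+\tau}\big(k_{i-1}^{-1-\tau}+k_{i-1}^{-m\tau}\big)\le CT_i .
\end{align*}
Thus every mean load is $\lesssim T$. The routes are chosen independently and $T\ge N$, so Chernoff's bound gives the same estimate for all actual loads. This completes the proof of Result 1.

{\em Arbitrary Avoided Sets.}
To prove Result 2, put
\[
k=K^{1/(1+\theta)},\qquad \varphi=k^{-(1+\tau)\theta},
\]
so that $\varphi K^{1+\tau}=k^{1+\tau}$. We must show that $B\gtrsim Nk^{1+\tau}$. Fix a small $\delta>0$ and put $\epsilon=\delta\tau/2$. Let $G'$ be induced by the nodes of degree at most $k'=kN^{-\delta}$. We use only (\ref{isol}) and the estimates for the two truncations $G$ and $G'$. These hold on an event that does not depend on the avoided set $X=X_1$.

Suppose first that $|I(X)|\ge\varphi N$. By (\ref{outside}), most of $I(X)$ lies in the giant of $G$. Every route from $I(X)$ is a shortest path of $G$. By (F), at least $c\varphi N^{2-\epsilon}$ routes contain one of the at most $CN^{1+2\delta}K^{-1-\tau}$ nodes of degree above $KN^{-\delta}$. Hence
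\begin{equation}
B\ge cN^{1-\epsilon-2\delta}k^{1+\tau}. \label{final}
\end{equation}

Suppose next that $|I(X)|<\varphi N$. We show that $X$ is then too small to destroy the funnel of $G'$. Since $(1+\tau)\theta\ge2\tau$, we have $|X|\le Nk^{-2\tau}$. We also have $\vol(X)\lesssim Nk^{-\tau}$, by (\ref{volcard}) if $\theta=1$ and by (\ref{isol}) if $\theta<1$. Sum (\ref{load}), with $D=1$, over the nodes of $X$ in $G'$. This shows that the number of connected ordered pairs all of whose shortest paths in $G'$ meet $X$ is
\[
\lesssim Nk'^{\tau}\big(\vol(X)+|X|k'^{\tau}\big)\lesssim N^{2-2\epsilon}.
\]
Let $H$ be the set of all nodes of $G$ with degree above $k'N^{-\delta}$. By (F) and (\ref{outside}), at least $N^{2-\epsilon}/2$ ordered pairs in the giant of $G'$ have all their shortest paths in $G'$ passing through $H$. At least $N^{2-\epsilon}/4$ of these pairs therefore have a shortest path in $G'$ that misses $X$.

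Such a pair is routed at the first stage, along a path no longer than its distance in $G'$. If this route missed $H$, it would lie in $G'$ and be a shortest path there, which is impossible. So all these routes meet $H$. Since $|H|\le CN^{1+4\delta}k^{-1-\tau}$, we obtain (\ref{final}) with $4\delta$ in place of $2\delta$. As $\delta$ was arbitrary, Result 2 follows.

{\em Comparison of Protocols.}
If $T=NR$, Eq.~(\ref{T}) gives $1/f_i\le R\,(1/f_{i-1})^\theta$ for every $i$. Hence $K^{\lambda-1}\le R^{1+\theta+\dots+\theta^{J-1}}$, with equality when all the $T_i$ are equal. The best $J$-stage protocol that avoids nodes in order of degree therefore has
\begin{equation}
B=N^{1+o(1)}K^{\beta_J},\qquad
\beta_J=\frac{\lambda-1}{1+\theta+\dots+\theta^{J-1}}. \label{beta}
\end{equation}
It uses $x_i=\lfloor NK^{-\beta_J(1+\theta+\dots+\theta^{i-1})}\rfloor$ for $i<J$.

The exponents $\beta_J$ decrease strictly to $(\lambda-1)(1-\theta)$. No SRP can go below this limit. This is trivial for $\theta=1$. For $\theta<1$, Eq.~(\ref{isol}) shows that the $O(NK^{-1-\tau})$ nodes of degree above $K/2$ cut off $\gtrsim NK^{-m\tau}$ nodes of the giant, and the separator bound of \cite{SCLTS} applies.

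\begin{table}
\caption{Exponent of $N$ in the maximal betweenness for $\lambda=2.5$ and $K=\sqrt N$. The second row is a lower bound. The others are exact.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcc}
Protocol & $m=2$ & $m\ge3$\\
\hline
SP & $7/4$ & $7/4$\\
HA with $x=0.01N$ & $\ge7/4$ & $\ge7/4$\\
HA with $x=x^*$, or the best avoided set & $29/20$ & $11/8$\\
Three stages, in order of degree & $103/76$ & $5/4$\\
Limit of many stages & $5/4$ & $1$
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab} lists the exponents for the degree exponent simulated in \cite{SCLTS}. The optimal number of hubs there is $x^*=N^{11/20}$ for $m=2$ and $x^*=N^{5/8}$ for $m\ge3$. Because $\theta>\tau$, we always have $\beta_2<1$. For $K=\sqrt N$, tuned HA thus beats $B_e=O(N^{3/2})$ by a power of $N$, which confirms the conclusion of \cite{SCLTS} that this estimate can be surpassed. The measured exponents $1.48$ and $1.54$, on the other hand, cannot persist in this model when $x$ is proportional to $N$. A fixed fraction of all pairs then falls back on shortest paths of $G$, and these pairs alone produce the SP exponent.

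To summarize, for $2<\lambda<3$, $m\ge2$ and a polynomial cutoff $K\le\sqrt N$, we have found the optimal number of hubs to avoid and the resulting exponent of the maximal betweenness. No other avoided set has a better exponent, while a third stage gains a power of $N$. Our estimates do not resolve factors $N^{o(1)}$, which may be large at practical sizes. We also leave open whether the order of degree remains optimal among all nested sets when $J\ge3$.

\end{document}
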